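# Grade Inflation in Large Curved Courses: Unique with Two per Student, PPAD-Hard with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every professor at a university adopts the exam curve of Garivaltis (2021): when the class average misses a known target, everyone receives enough free points to close the gap. Each student has Cobb–Douglas preferences and divides one unit of time between leisure and all of her courses. For a single course, Garivaltis showed that pure equilibria exist, are Pareto ranked, and have explicit formulas, and that the curved interior equilibrium of a large class inflates all grades by one factor. We determine how far these conclusions extend. Join two courses when they share a student. This graph guarantees a pure equilibrium if and only if it is bipartite, and deciding existence is NP-hard even with at most two courses per student. With at most two courses per student, however, grade inflation remains determinate. As the student body is replicated, all pure or mixed equilibria converge to the same grades, and the limiting equilibrium conditions can be solved to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The number two is best possible. With three courses per student, strict and Pareto-incomparable equilibria can stay apart in the limit, and solving the limiting conditions to within a small fixed constant is PPAD-hard.

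> "No man can serve two masters." (Matthew 6:24)

> "When we try to pick out anything by itself, we find it hitched to everything else in the universe." (John Muir)

## 1. A Game-Theoretic Model of Overlapping Courses.

A *university* has $K$ courses and a finite set $\mathcal I$ of students. Student $i$ takes a nonempty set $C_i$ of courses, and course $j$ has a roster $R_j$ of $n_j\ge2$ students. The *load* of the university is $\max_i|C_i|$. Its *course graph* joins two courses whenever some student takes both. Its *$N$-fold replica* has $N$ copies of every student.

Student $i$ chooses efforts $x_{ij}\ge0$ for $j\in C_i$ and keeps the leisure $L_i=1-\sum_jx_{ij}\ge0$. Course $j$ has a target mean $m_j\in(0,1)$. Writing $z_+:=\max(z,0)$, and using bars for averages over a roster, the curves, grades and payoffs are

$$\boxed{c_j=(m_j-\overline x_j)_+,\qquad G_{ij}=x_{ij}+c_j,\qquad U_i=L_i^{\lambda_i}\prod_{j\in C_i}G_{ij}^{\alpha_{ij}}.}$$

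The *weights* $\alpha_{ij}$ and $\lambda_i$ are positive, and each student's weights sum to one. Without curves, her grade in course $j$ would be $\alpha_{ij}$. We let $w_{ij}:=\alpha_{ij}/(n_j\overline\alpha_j)$ be her share of the total weight in that course. She is a *no-show* there if $x_{ij}=0$.

For $K=1$, this is exactly the game of Garivaltis (2021). He proves that it is supermodular, finds its pure equilibria, ranks them by Pareto dominance, and derives a Grade Inflation Theorem for large classes. The multi-course extension is ours. Thus the negative results below leave his theorems intact and show where their generalization must stop. (For a model in which professors choose how to grade, see Love and Kotchen 2010; here the grading rule is fixed.)

With several courses, free points in one course release time for another, which shrinks the curve there. If the courses fall into two divisions, and nobody takes two courses in the same division, then complementarity can be restored by reversing the order on one division. This is the device familiar from Cournot duopoly (cf. Vives 1990; Milgrom and Roberts 1990).

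**Theorem 1 (Existence on a Bipartite Graph).** *Every university with a bipartite course graph has a pure Nash equilibrium.*

*Proof.* Each student takes at most one course on each side of the graph. Order the efforts in the usual way on one side and in reverse on the other, and denote the product order by $\preceq$.

If two actions $y,y'$ of a student are incomparable, then one exceeds the other in both courses, and $y\vee y'$ and $y\wedge y'$ arise by exchanging a coordinate. Their leisure levels lie between $L(y)$ and $L(y')$ and have the same sum. Hence her action set is a compact lattice, and in all cases

$$L(y\vee y')\,L(y\wedge y')\ge L(y)\,L(y').$$

In a class of size $n$, the effort $z$ against a total $S$ from one's classmates earns $G(z,S)=\max(z,\kappa z+h)$, where $\kappa=1-1/n$ and $h=(m-S/n)_+$. Let $S\le S'$, so that $h\ge h'$. As $z>0$ grows, the ratio $G(z,S)/G(z,S')$ is successively $(\kappa z+h)/(\kappa z+h')$, then $\kappa+h/z$, then $1$. It is therefore nonincreasing, which is Garivaltis's Theorem 1. Thus

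$$G(z',S')\,G(z,S)\ge G(z,S')\,G(z',S)\qquad(0\le z\le z').$$

Raising these inequalities to the student's weights and multiplying, we get

$$U_i(y\vee y',x'_{-i})\,U_i(y\wedge y',x_{-i})\ge U_i(y,x_{-i})\,U_i(y',x'_{-i})\qquad(x_{-i}\preceq x'_{-i}).$$

Maximal payoffs are positive. So if $y$ is a best reply to $x_{-i}$ and $y'$ is a best reply to $x'_{-i}$, then $y\vee y'$ is a best reply to $x'_{-i}$. Each best-reply set is compact, so it has a greatest element, and this element is monotone in $x_{-i}$. A monotone self-map of a complete lattice has a fixed point (Tarski 1955). ∎

For a general graph, we need a way to recognize equilibria. A point of effort earns only $1-1/n_j$ points in a curved course, so we must keep track of which courses are curved.

**Lemma 1 (Necessary and Sufficient Conditions).** *For $s\in\{0,1\}^K$, put $\kappa_j:=1-s_j/n_j$.*

*(a) In a pure Nash equilibrium, let $s_j=1$ exactly when $c_j>0$, and let $W_i:=L_i/\lambda_i$. Then*

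$$G_{ij}=\max(\kappa_j\alpha_{ij}W_i,\;c_j)\ \ge\ \kappa_j\alpha_{ij}(1+c_j).\tag{1}$$

*If all of student $i$'s efforts are positive, then*

$$\boxed{G_{ij}=\kappa_j\alpha_{ij}W_i,\qquad W_i=\frac{1+\sum_{k\in C_i}c_k}{1-\sum_{k\in C_i}\alpha_{ik}s_k/n_k}.}\tag{2}$$

*(b) Conversely, given $s$ and $c\ge0$, define $W_i$ and $G_{ij}$ by (2). Suppose that $G_{ij}>c_j$ for all $i$ and $j\in C_i$, and that every course satisfies one of the following:*

- *$s_j=1$, $c_j\ge8/n_j^2$, and $\overline G_j=m_j$;*
- *$s_j=0$, $c_j=0$, and $\overline G_j\ge m_j+8/n_j^2$.*

*Then $x_{ij}:=G_{ij}-c_j$ is a strict Nash equilibrium with curves $c$.*

*Proof.* (a) Equilibrium payoffs are positive, so $L_i$ and all grades are positive. Each grade is the maximum of two affine functions of the student's own effort. Replace it by the branch of slope $\kappa_j$. This preserves her equilibrium payoff and raises no other payoff. The first-order conditions therefore give $\kappa_j\alpha_{ij}/G_{ij}\le1/W_i$, with equality if $x_{ij}>0$. This is the equation in (1).

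In particular $x_{ik}\le\alpha_{ik}W_i$ for every $k$, whence

$$1+c_j=G_{ij}+L_i+\sum_{k\ne j}x_{ik}\le G_{ij}+(1-\kappa_j\alpha_{ij})W_i\le\frac{G_{ij}}{\kappa_j\alpha_{ij}}.$$

Formula (2) follows from the time constraint $L_i+\sum_kG_{ik}=1+\sum_kc_k$.

(b) The proposed efforts leave the leisure $\lambda_iW_i>0$ and generate the curves $c$. Fix $i$ and $j\in C_i$, and write $n:=n_j$ and $A:=\alpha_{ij}W_i=G_{ij}/\kappa_j<4$. If student $i$ changes her effort to $y$, then her grade becomes

$$G(y)=\max\Big(y,\ \frac{n-1}{n}(y+e)\Big),\qquad e:=\frac{n(m_j-\overline x_j)+x_{ij}}{n-1}.$$

The function $A\log G(y)-y$ is the maximum of two strictly concave branches. The first peaks at $y=A$ and the second at $y=A-e$. The second peak exceeds the first by $e-A\log\frac n{n-1}$, and $\frac1n<\log\frac n{n-1}<\frac1{n-1}$.

If $s_j=1$, then $e=c_j+A/n>A/(n-1)$ and $x_{ij}=A-e$. If $s_j=0$, then $x_{ij}=A$ and $e\le(A-8/n)/(n-1)<A/n$. Either way, $x_{ij}$ is the unique global maximizer.

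Likewise, $\lambda_iW_i$ uniquely maximizes $\lambda_iW_i\log L-L$. On feasible actions, these functions sum to $W_i\log U_i-1$. Hence $x_i$ is the unique best reply. ∎

In a large class, a student takes the curves $c\in\mathbb R_+^K$ as given. She then has a unique optimal action $x_i(c)$, which is continuous in $c$. It is described by

$$G_{ij}(c)=\max(\alpha_{ij}W_i,c_j),\qquad L_i=\lambda_iW_i,\qquad \lambda_iW_i+\sum_{j\in C_i}(\alpha_{ij}W_i-c_j)_+=1.\tag{3}$$

The last equation determines $W_i=W_i(c)\ge1$. If $\alpha_{ij}W_i\ge c_j$ in all her courses, then $W_i=1+\sum_{k\in C_i}c_k$. The argument for (1), with every $\kappa_j=1$, shows that $G_{ij}(c)\ge\alpha_{ij}(1+c_j)$.

**Definition 1 (Large-Class Equilibrium).** A vector $c\in[0,1]^K$ is a *large-class $\varepsilon$-equilibrium* if, for every course $j$,

$$\big|c_j-(m_j-\overline x_j(c))_+\big|=\big|\min\big(c_j,\ \overline G_j(c)-m_j\big)\big|\le\varepsilon.$$

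For $\varepsilon=0$, we call it a *large-class equilibrium*. One always exists, by Brouwer's theorem.

**Example 1 (A Single Course).** Let $K=1$ and $m>\overline\alpha$, and suppose that there are no no-shows. Then every grade is multiplied by $1+c=m/\overline\alpha$. This is Garivaltis's inflation factor. Indeed, his ability index is the average of the $\alpha_i$ with weights $1/(n-\alpha_i)$, which tends to $\overline\alpha$ under replication.

With several courses and no no-shows, Definition 1 becomes

$$\boxed{c_j=\Big(\frac{m_j}{\overline\alpha_j}-1-\sum_{k\ne j}\omega_{jk}c_k\Big)_+,\qquad\omega_{jk}:=\sum_{i\in R_j\cap R_k}w_{ij}.}\tag{4}$$

These are the best-reply equations for a public good on a weighted, directed network: each course free-rides on its neighbors' curves (cf. Bramoullé and Kranton 2007; Bramoullé, Kranton and D'Amours 2014). Papadimitriou and Peng (2021, Theorem 5.1) showed that such equations are PPAD-hard on general directed networks, at inverse-polynomial precision.

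Their theorem does not say which networks can arise from a given course load. Moreover, (4) omits the no-shows, and it omits the jumps in the best replies of a finite class. We begin with the jumps.

## 2. Equilibrium Behavior under Two and Three Courses.

To study the jumps, we use universities in which each class average is governed by a small group of students.

**Definition 2 (Padded University).** Fix integers $q>14$ and $N\ge q^2$. A *padded university* is built as follows.

1. Every course has one or more *majors*, who all put the same weight on it, either $1/5$ or $3/4$. A major may take one other course, as a non-major. She takes it either *lightly*, with weight $q^{-2}$, or *heavily*, with weight $3/4$.
2. A course that is taken heavily has just one such student, and it has $q$ majors.
3. All other students take one or two courses, lightly. One-course students of this kind are added until every roster has $2q$ members.
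4. Every student is replaced by $N$ copies, so that all classes have size $n:=2qN$. The targets are $m_j:=\overline\alpha_j(1+b_j/n)$, for chosen numbers $b_j\in[-1,6]$.

We measure the curves by $u_j:=nc_j$. Let $\alpha^\circ$ be the weights with $q^{-2}$ replaced by zero, and put

$$\Psi_j(u,s):=\operatorname*{average}_{i\text{ a major of }j}\ \sum_{k\in C_i}\big(u_k+\alpha^\circ_{ik}s_k\big)\;-\;s_j-b_j.$$

This approximates the exact scaled surplus $\widehat\Psi_j(u,s):=n(\overline G_j-m_j)/\overline\alpha_j$, where the grades are computed from (2). For fixed $s$, both are affine in $u$.

**Lemma 2 (Equilibria of a Padded University).** *There is an absolute constant $C$ such that, for all $u\in\mathbb R^K$ and all $s$,*

$$|\widehat\Psi_j(u,s)-\Psi_j(u,s)|\le C(1+\|u\|_\infty)/q.\tag{5}$$

*In every pure Nash equilibrium, each course satisfies*

$$\big[\,s_j=1,\ u_j>0,\ |\Psi_j|\le15C/q\,\big]\quad\text{or}\quad\big[\,s_j=0,\ u_j=0,\ \Psi_j\ge-15C/q\,\big].\tag{6}$$

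*Proof.* By (2),

$$\widehat\Psi_j=\sum_{i\in R_j}w_{ij}\,\frac{\sum_{k\in C_i}(\kappa_ju_k+\alpha_{ik}s_k)-s_j}{1-\sum_{k\in C_i}\alpha_{ik}s_k/n}-b_j.$$

Before replication, the light students in a course have total weight at most $2/q$, and its majors have total weight at least $1/5$. A heavy student is outweighed $q$ to $1$ by the majors. Hence the non-majors hold a total share $O(1/q)$. Replacing the denominators and $\kappa_j$ by $1$, and $\alpha$ by $\alpha^\circ$, proves (5).

Consider a curved course in a pure equilibrium. Averaging (1) gives $1+b_j/n\ge(1-1/n)(1+u_j/n)$, so $u_j\le2(b_j+1)\le14$. Consequently, in every course,

$$c_j\le7q^{-3}<\tfrac12q^{-2}\le G_{ij},$$

so all efforts are positive and (2) applies. Thus $\widehat\Psi_j=0$ in curved courses and $\widehat\Psi_j\ge0$ in the others. Now (6) follows from (5). ∎

The next Theorem shows that Theorem 1 cannot be extended to a single additional graph. When a curve switches on, students shift time to their other courses. Around an odd cycle, this shift can come back as extra study in the original course, enough to switch the curve off again.

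**Theorem 2 (The Odd Cycle Theorem).** *Let $H$ be any non-bipartite graph. There is a university of load two, with course graph $H$, such that every sufficiently large replica has no pure Nash equilibrium for suitable targets. Hence a course graph guarantees a pure equilibrium if and only if it is bipartite.*

*Proof.* Let $0,1,\dots,\ell-1$ be an odd cycle of $H$. Build a padded university from this table.

| Course | Majors | Own weight | Their second course | $b_j$ | $\Psi_j$ |
|---|---|---|---|---|---|
| $0$ | $q$ | $3/4$ | $\ell-1$, lightly | $5/4$ | $u_0+u_{\ell-1}-\frac14s_0-\frac54$ |
| $1$ | $1$ | $1/5$ | $0$, heavily | $21/5$ | $u_1+u_0+\frac34s_0-\frac45s_1-\frac{21}5$ |
| $2\le j<\ell$ | $1$ | $3/4$ | $j-1$, lightly | $23/4$ | $u_j+u_{j-1}-\frac14s_j-\frac{23}4$ |

Each remaining vertex of $H$ gets $b_j=0$ and a single major who takes nothing else. Each remaining edge gets a student who takes both of its ends lightly. For large $q$, all these students fit on the rosters.

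Suppose that there is a pure equilibrium. Below, $o(1)$ denotes a quantity of size $O(\ell/q)$, uniformly in $N$. Put $z:=u_0+\frac34s_0$. Condition (6) for course $0$ gives $u_0\le\frac32+o(1)$, so $0\le z\le\frac94+o(1)$.

Course $1$ could be uncurved only if $z\ge\frac{21}5-o(1)$. Hence it is curved, and $u_1=5-z+o(1)$. Whenever $u_{j-1}\le5+o(1)$, course $j\ge2$ must also be curved, and $u_j=6-u_{j-1}+o(1)$. By induction, the $u_j$ alternate between $5-z$ and $1+z$, up to $o(1)$. Since $\ell-1$ is even, we have $u_{\ell-1}=1+z+o(1)$, and therefore

$$\boxed{\Psi_0=2u_0+\tfrac12s_0-\tfrac14+o(1).}$$

If $s_0=0$, this equals $-\frac14+o(1)$. If $s_0=1$, it is at least $\frac14-o(1)$. For a fixed large $q$, both cases contradict (6), for every $N\ge q^2$. ∎

Garivaltis observed that one course can have both a curved and an uncurved equilibrium. Such a course can store a truth value, and an odd cycle can veto a combination of these values. The use of odd cycles as vetoes follows Papadimitriou and Peng (2021, Theorem 3.1), who treat indivisible public goods.

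**Theorem 3 (Existence Is NP-Hard).** *It is NP-hard to decide whether a university of load two, with rational parameters and an explicit list of students, has a pure Nash equilibrium.*

*Proof.* Given a family of triples, it is NP-complete to decide whether the vertices can be colored $0$ and $1$ with no monochromatic triple (Lovász 1973). We build a padded university from such a family. Let $q$ be the larger of a sufficiently large absolute constant and twice the number of triples, and let $N=q^2$. The university will have polynomial size.

Each vertex $v$ becomes a course with $b_v=-1/20$ and one major, of weight $1/5$, who takes nothing else.

For each triple $\tau$ and each $t\in\{0,3\}$, create three new courses, called $0,1,2$. Courses $0$ and $1$ are as in the table with $\ell=3$, except that $b_0=41/40$. Course $2$ has $b_2=\frac{11}4+\frac3{20}t$ and five majors of weight $3/4$. Two of them take course $1$ lightly, and each of the other three takes a different vertex of $\tau$ lightly. Thus

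$$\begin{aligned}
\Psi_v&=u_v-\tfrac45s_v+\tfrac1{20},\\
\Psi_0&=u_0+u_2-\tfrac14s_0-\tfrac{41}{40},\\
\Psi_1&=u_1+u_0+\tfrac34s_0-\tfrac45s_1-\tfrac{21}5,\\
\Psi_2&=u_2+\tfrac25u_1+\tfrac15\textstyle\sum_{v\in\tau}u_v-\tfrac14s_2-\tfrac{11}4-\tfrac3{20}t.
\end{aligned}$$

*An equilibrium gives a coloring.* The calculations in this part hold up to $O(1/q)$. By (6), $u_v=\frac34s_v$. Let $T:=\sum_{v\in\tau}s_v$ and $z:=u_0+\frac34s_0$. As before, course $1$ is curved, and $u_1=5-z\le5$. Course $2$ is curved as well, because $2+\frac9{20}<\frac{11}4$. Substitution gives

$$u_2=1+\tfrac25z+\tfrac3{20}(t-T),\qquad\Psi_0=\tfrac75u_0+\tfrac1{20}s_0-\tfrac1{40}+\tfrac3{20}(t-T).\tag{7}$$

If $T=t$, then $\Psi_0=-\frac1{40}$ when $s_0=0$, and $\Psi_0\ge\frac1{40}$ when $s_0=1$. Both cases contradict (6). Thus $T\notin\{0,3\}$ for every triple, and $(s_v)$ is a proper coloring.

*A coloring gives an equilibrium.* Let $(s_v)$ be a proper coloring, so that $T\in\{1,2\}$. Put $u_v=\frac34s_v$, and let every copy of courses $1$ and $2$ be curved. When $t=3$, take $s_0=u_0=0$. When $t=0$, take $s_0=1$ and $u_0=(6T-1)/56$. Define $u_1=5-z$, and define $u_2$ by (7).

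Every curved course now has $\Psi_j=0$ and $u_j\in[\frac1{20},5]$. Every uncurved course has $u_j=0$ and $\Psi_j\ge\frac1{20}$.

Hold $s$ fixed and keep the uncurved $u_j$ at zero. The elimination leading to (7) solves the system $\Psi_j=r_j$ (over the curved $j$) uniquely for any $r$, and the solution moves by $O(\|r\|_\infty)$. So the inverse of its matrix is bounded by an absolute constant in the maximum norm.

By (5), the matrix and constant term of the exact system $\widehat\Psi_j=0$ differ from those of $\Psi_j=0$ by $O(1/q)$ in that norm. The Neumann series therefore gives an exact solution $\hat u$ with $\|\hat u-u\|_\infty=O(1/q)$.

Put $c=\hat u/n$, and recall that $n=2q^3$. For large $q$, each curved course has

$$\frac8{n^2}\le\frac1{40n}\le c_j\le\frac6n<\frac1{2q^2}\le G_{ij}.$$

Since $\overline\alpha_j\ge1/(10q)$, each uncurved course has $\overline G_j-m_j\ge\overline\alpha_j/(40n)\ge8/n^2$. Lemma 1(b) supplies a strict equilibrium. ∎

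Because pure equilibria can be absent, a general Grade Inflation Theorem has to cover mixed ones. These exist in every game with compact action sets and continuous payoffs (Glicksberg 1952). A profile of independent mixed strategies is a *$\delta$-Nash equilibrium* if no student can raise her expected $U_i$ by more than $\delta$.

**Lemma 3 (Passage to Large Classes).** *Fix $\varepsilon>0$ and a finite set of weight vectors. There is $\delta>0$ such that the following hold in every university that uses only these weight vectors and has all $n_j\ge1/\delta$.*

*(a) In any $\delta$-Nash equilibrium, the vector $c_j:=(m_j-\mathbb E\overline x_j)_+$ is a large-class $\varepsilon$-equilibrium, and $\mathbb E\|x_i-x_i(c)\|_1\le\varepsilon$ for all $i$.*

*(b) If $c$ is a large-class $\delta$-equilibrium, then $x(c)$ is a pure $\varepsilon$-Nash equilibrium.*

*Proof.* Let $V_i(y,c)$ be the payoff from action $y$ under fixed curves $c$. Up to the names of the courses, there are finitely many such functions. Each is uniformly continuous on the compact set of actions and of curves in $[0,1]^{C_i}$.

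(a) Whatever student $i$ does, the expected distance between the realized curve in course $j$ and $c_j$ is at most $n_j^{-1}+n_j^{-1/2}$. The first term bounds her own influence, and the second bounds the standard deviation of her classmates' contribution. Hence her expected payoff from any $y$ is within $\rho$ of $V_i(y,c)$, where $\rho\to0$ uniformly as $\delta\to0$. It follows that

$$\mathbb EV_i(x_i,c)\ge V_i(x_i(c),c)-\delta-2\rho.$$

By compactness and uniqueness of the optimum, there is $\beta>0$, independent of $i$ and $c$, such that every action at distance at least $\varepsilon/2$ from $x_i(c)$ loses at least $\beta$. Therefore

$$\mathbb E\|x_i-x_i(c)\|_1\le\varepsilon/2+2(\delta+2\rho)/\beta,$$

which is at most $\varepsilon$ for small $\delta$. Averaging over a roster gives $|\mathbb E\overline x_j-\overline x_j(c)|\le\varepsilon$, as required.

(b) Against $x_{-i}(c)$, every action of student $i$ leaves the realized curves within $2\delta$ of $c$. The claim follows from uniform continuity. ∎

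The next Lemma is the property that distinguishes a load of two. A student's grade responds at least as strongly to the curve in its own course as to the curve in her other course, even if she is a no-show in one of them.

**Lemma 4 (A Course's Own Curve Dominates).** *Let student $i$ take course $j$ and at most one other course, $k$. Suppose that $c'_j-c_j=M>0$ and, if $k$ exists, that $c'_k-c_k\ge-M$. Then $G_{ij}(c')\ge G_{ij}(c)$. If equality holds, then $k$ exists, $c'_k-c_k=-M$, and $W_i$ and both of her grades are unchanged.*

*Proof.* Suppose that $G_{ij}(c')\le G_{ij}(c)$. Then $G_{ij}(c)\ge c'_j>c_j$, so $G_{ij}(c)=\alpha_{ij}W_i(c)$ by (3). Hence $W_i(c')\le W_i(c)$.

Consider the changes in her three uses of time. Leisure changes by at most $0$. Effort in course $j$, which is $G_{ij}-c_j$, changes by at most $-M$. Effort in course $k$, which is $(\alpha_{ik}W_i-c_k)_+$, changes by at most $(c_k-c'_k)_+\le M$.

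The changes sum to zero, so $k$ exists and all these bounds are attained. This gives every assertion. ∎

**Theorem 4 (The Grade Inflation Theorem for Two Courses).** *In a university of load at most two, all large-class equilibria give the same grades $G^*_{ij}$ and leisure levels $L_i^*$. Along any sequence of pure or mixed Nash equilibria of its $N$-fold replicas, the grades and leisure of every copy of student $i$ converge in mean to these values as $N\to\infty$. If student $i$ is never a no-show in a large-class equilibrium $c$, then*

$$\boxed{\frac{G^*_{ij}}{\alpha_{ij}}=\frac{L^*_i}{\lambda_i}=1+\sum_{k\in C_i}c_k\qquad\text{for all }j\in C_i.}$$

*Proof.* Let $c$ and $c'$ be large-class equilibria, and consider a component of the course graph on which they differ. Let $M>0$ be the largest value of $|c'_j-c_j|$ on it. Call a course of the component *extreme* if it attains $M$.

Take an extreme course $j$. After interchanging $c$ and $c'$ if necessary, we have $c'_j-c_j=M$. Since $c'_j>0$, we get $\overline G_j(c')=m_j\le\overline G_j(c)$. By Lemma 4, no grade in course $j$ falls, so none rises.

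The equality case of the Lemma now applies to everybody on the roster. Their grades and leisure are unchanged, and their second courses are extreme. By connectedness, the same holds throughout the component. This proves uniqueness.

Replication does not change the functions $\overline G_j(c)$. By Lemma 3(a), the given Nash equilibria yield large-class $\varepsilon_N$-equilibria $c^N$ with $\varepsilon_N\to0$. That Lemma and its proof also show that the realized efforts and curves are within $o(1)$, in mean, of $x(c^N)$ and $c^N$.

Every limit point of $(c^N)$ is a large-class equilibrium. Compactness, continuity and uniqueness now give the convergence. The boxed formula follows from (3). ∎

Thus each student has a personal inflation factor in place of the common factor of Example 1. In place of Garivaltis's closed formulas, we have an algorithm. It adapts parametric pivoting for diagonally dominant complementarity problems (cf. Pang and Chandrasekaran 1985; Adler, Cottle and Pang 2016) to the extra kinks that no-shows create.

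**Theorem 5 (Computing the Curves for Two Courses).** *For a university of load at most two with rational parameters, a large-class $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* We may take $\varepsilon$ to be a power of $1/2$. Split each course $j$ into an upper course $j^+$ and a lower course $j^-$. Replace a student who takes $\{j,k\}$ by two copies, who take $\{j^+,k^-\}$ and $\{j^-,k^+\}$. A student who takes only $j$ has one copy in each of $j^\pm$. For $t\in[0,1]$, consider the system

$$\min(c_j^\pm,F_j^\pm)=0,\qquad F_j^\pm:=\overline G_{j^\pm}+\varepsilon c_j^\pm-m_j\mp t,\tag{8}$$

where the grades are given by (3). We will follow a solution from $t=1$ to $t=0$.

*The end of the path.* At $t=0$, every solution has $c^+=c^-$. Otherwise, by symmetry, some course has $c_j^+-c_j^-=M:=\|c^+-c^-\|_\infty>0$. Lemma 4 then gives $F_j^+\ge F_j^-+\varepsilon M>0$, which contradicts $c_j^+>0$.

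Let $c$ be the common value. If $c_j=0$, then $\overline G_j(c)\ge m_j$. If $c_j>0$, then $c_j\le\overline G_j(c)=m_j-\varepsilon c_j<1$. So $c$ is a large-class $\varepsilon$-equilibrium.

*The start of the path.* At $t=1$, take $c^-=0$; this is allowed because every $F_j^-$ is positive. The grades in $j^+$ are then $\max(\alpha_{ij}(1+c_j^+),c_j^+)$. Thus $F_j^+$ is a strictly increasing, unbounded, piecewise linear function of $c_j^+$ alone, and it is negative at zero. We find its root by sorting its at most $n_j$ kinks.

*Patterns.* A *pattern* declares each course of the doubled university to be curved or uncurved. It also names, for each of its students $i$, the set $P_i$ of courses that she attends. Under a pattern we use

$$W_i=\frac{1+\sum_{a\in P_i}c_a}{\lambda_i+\sum_{a\in P_i}\alpha_{ia}},$$

and her grade in course $a$ is $\alpha_{ia}W_i$ if $a\in P_i$ and $c_a$ otherwise. We impose $F_a=0$ on curved courses and $c_a=0$ on uncurved ones. A solution of this linear system solves (8) if it passes the following tests:

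- $c_a\ge0$ for curved courses, and $F_a\ge0$ for uncurved courses;
- $\alpha_{ia}W_i-c_a\ge0$ for $a\in P_i$, and $\alpha_{ia}W_i-c_a\le0$ for her other courses.

Under every pattern, a grade has a nonnegative coefficient on the student's other curve, and a coefficient at least as large on its own curve. Use the unknowns $(c^+,-c^-)$, and negate the equations of the lower courses. The matrix then has a positive diagonal and nonpositive entries elsewhere. It is strictly diagonally dominant by rows, thanks to $\varepsilon$, so it has a nonnegative inverse.

The coefficient of $t$ on each right-hand side is $0$ or $1$. Therefore, *under every pattern, lowering $t$ weakly lowers $c^+$ and weakly raises $c^-$.*

*Following the path.* Start with a pattern that describes the solution at $t=1$. Lower $t$ until some test is about to fail, and reverse that one declaration. The test holds with equality, so the current point also solves the new linear system and passes all of its tests. Repeat until $t=0$, allowing steps of length zero.

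The quantity $\alpha_{ia}W_i-c_a$ is decreasing in $c_a$ and nondecreasing in the student's other curve. As $t$ falls, it therefore weakly rises in upper courses and weakly falls in lower ones. The same is true of $F_a$ in an uncurved course.

Consequently, an upper course can only gain attendees or become uncurved, and a lower course can only lose attendees or become curved. No declaration is reversed twice, so there are at most $2K+4|\mathcal I|$ reversals.

Each step solves a linear system built from the input. Each intermediate value of $t$ is the root of one test under one pattern. Hence all numbers have polynomial length. ∎

With three courses, a student can receive two outside curves, which together outweigh the curve in her own course. Lemma 4 is then unavailable. The next Example shows that uniqueness and Pareto ranking fail with only three courses in the whole university, and with moderate weights.

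**Example 2 (Two Inflation Regimes).** There are three courses, with targets $(0.304,\,0.45,\,0.45)$, and three students. The first takes all three courses, with weights $(0.4,0.2,0.2)$. The second takes courses $1$ and $2$, with weights $(0.2,0.6)$. The third takes courses $1$ and $3$, with weights $(0.2,0.6)$. Formula (3) gives two large-class equilibria, neither of which has a no-show.

| Curves | Inflation factors $W_i$ | Mean grades |
|---|---|---|
| $(0.14,\,0,\,0)$ | $(1.14,\,1.14,\,1.14)$ | $(0.304,\,0.456,\,0.456)$ |
| $(0,\,0.1,\,0.1)$ | $(1.2,\,1.1,\,1.1)$ | $(0.3066\ldots,\,0.45,\,0.45)$ |

A student's utility is proportional to her $W_i$. So the first student prefers the second regime, and the other two prefer the first.

Both regimes occur in the finite game. In the $N$-fold replica, fix the set of curved courses and impose $c_2=c_3$. Under (2), meeting the targets of the curved courses is one affine equation in one unknown. Its coefficients converge as $N\to\infty$, with a positive limiting slope, so its root converges to the value in the table.

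All the inequalities of Lemma 1(b) then hold for large $N$. Every sufficiently large replica thus has two strict, Pareto-incomparable Nash equilibria whose grades stay apart.

Theorem 5 cannot be extended either, unless every problem in PPAD has a polynomial-time algorithm. We reduce from the following problem of Deligkas, Fearnley, Hollender and Melissourgos (2022).

An instance of Pure-Circuit has a set of nodes, each of which is the output of exactly one gate. The nodes of each gate are distinct. We must assign a value in $\{0,1,\bot\}$ to every node so that the following rules hold.

- A NOT gate (one input) or a NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.

By their Corollary 2.3, this problem is PPAD-complete even when every node is an input of exactly one gate.

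**Theorem 6 (Three Courses Are PPAD-Hard).** *It is PPAD-hard to compute a large-class $10^{-8}$-equilibrium of a university of load three. Moreover, there is an absolute constant $\delta>0$ such that, for every fixed $n_0$, it is PPAD-hard to compute a mixed $\delta$-Nash equilibrium of a university of load three whose classes all have at least $n_0$ students. Here mixed strategies are given as finite lists of rational actions and probabilities.*

*Proof.* Put $\gamma:=10^{-4}$ and $\varepsilon:=10^{-8}$.

*From networks to universities.* Consider a network of courses in which each course $j$ has a *bias* $b_j\in\{\frac34,1\}$ and *reads* one or two other courses. Suppose that no course is read by more than four others.

Give course $j$ one major, with weight $\frac12$ on $j$ and weight $2\gamma$ on each course that $j$ reads. Set $m_j:=\overline\alpha_j(1+\gamma b_j)$. The load is at most three, and $\overline\alpha_j\ge\frac1{10}$. Duplicating every student ensures that $n_j\ge2$, without changing any average.

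Let $c$ be a large-class $\varepsilon$-equilibrium. If $c_j>\varepsilon$, then $\overline\alpha_j(1+c_j)\le\overline G_j(c)\le m_j+\varepsilon$. So in every case $c_j\le\gamma+10\varepsilon\le2\gamma\le\alpha_{ij}$, and hence $W_i=1+\sum_{k\in C_i}c_k$ for every student.

Put $u:=c/\gamma\in[0,2]^K$, and let $\sigma_j$ be the sum of the $u_k$ over the courses that $j$ reads. Then

$$Z_j:=\frac{\overline G_j(c)-m_j}{\gamma\,\overline\alpha_j}=u_j-b_j+\sum_{i\in R_j}w_{ij}\sum_{k\in C_i\setminus\{j\}}u_k.$$

The inner sums lie in $[0,4]$, and the non-majors hold a total share of at most $16\gamma$. Thus $Z_j$ is within $64\gamma$ of $u_j-b_j+\sigma_j$. Definition 1 and $\overline\alpha_j\ge\frac1{10}$ give $|\min(u_j,Z_j)|\le10\varepsilon/\gamma$. Combining these bounds,

$$\boxed{|u_j-(b_j-\sigma_j)_+|\le64\gamma+10\varepsilon/\gamma<0.01.}\tag{9}$$

*A threshold device.* For $\theta\in\{\frac14,\frac12\}$, the device $T_\theta$ consists of five courses in three layers.

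1. Two courses of bias $\theta+\frac12$ each read the one or two inputs of the device.
2. Two courses of bias $1$ each read both courses of the first layer.
3. An output course of bias $1$ reads both courses of the second layer.

Let $\sigma$ be the sum of the inputs, and first ignore the error in (9). If $\sigma\le\theta$, then the three layers have values at least $\frac12$, exactly $0$, and exactly $1$. If $\sigma\ge\theta+\frac14$, then they have values at most $\frac14$, at least $\frac12$, and exactly $0$. By (9), the accumulated errors in the three layers are at most $0.01$, $0.03$ and $0.07$.

Decode a course as $0$ if $u_j\le0.1$, as $1$ if $u_j\ge0.9$, and as $\bot$ otherwise. Then $T_\theta$ outputs $1$ when $\sigma\le\theta$, and it outputs $0$ when $\sigma\ge\theta+\frac14$.

*The gates.* The device $T_{1/4}$ implements both NOT and NOR. Indeed, $\sigma\le0.2$ when all inputs decode to $0$, and $\sigma\ge0.9$ when some input decodes to $1$.

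For PURIFY, feed the input to both $T_{1/4}$ and $T_{1/2}$, and follow each by a NOT. An input that decodes to $0$ or $1$ is copied to both outputs. Any input is either at least $\frac12$, in which case $T_{1/4}$ outputs $0$, or at most $\frac12$, in which case $T_{1/2}$ outputs $1$. So at least one final output is in $\{0,1\}$.

Represent each node by the corresponding output course of its gate. Each node feeds only one gate, so no course is read more than four times. We have built a university of linear size in which every large-class $\varepsilon$-equilibrium decodes to a solution of the circuit.

*The finite game.* The construction uses only two weight vectors. Take $\delta$ from Lemma 3 for these vectors and this $\varepsilon$, and replicate the university $\max(n_0,\lceil1/\delta\rceil)$ times. From any $\delta$-Nash equilibrium, we can compute $c_j=(m_j-\mathbb E\overline x_j)_+$ in polynomial time. By Lemma 3(a), this vector is a large-class $\varepsilon$-equilibrium, so it decodes to a solution. ∎

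## 3. Concluding Remarks.

We asked how much of the theory of a single curved course survives when Cobb–Douglas students spread one time budget over several such courses. There are two sharp boundaries.

The first concerns exact pure equilibria, and it depends on the course graph. A bipartite graph preserves the complementarity of the one-course game. Every other graph supports arbitrarily large classes with no pure equilibrium, and deciding existence is NP-hard already at a load of two. The cause is the small discount on effort that appears when a curve switches on.

The second concerns grade inflation in large classes, and it depends on the load. With at most two courses per student, the limiting grades are unique on every graph, with or without no-shows. Approximate large-class equilibria can then be computed in polynomial time. By Lemma 3(b), for a fixed accuracy and a fixed finite set of weight vectors, they yield approximate pure Nash equilibria once all classes are large enough. With three courses per student, the limiting grades can depend on the equilibrium, and finding even an approximate mixed equilibrium is PPAD-hard.

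The negative results are worst-case statements. Theorems 2 and 3 place the targets within $O(1/n)$ of the mean weights, and Theorems 2, 3 and 6 use students who care very little about some of their courses. We have not determined whether hardness persists when all weights are of similar size. Example 2 shows that indeterminacy needs neither feature: the same student, facing the same professors and classmates, can have her grades inflated by $14\%$ or by $20\%$.

## References

Adler, I., R. W. Cottle and J.-S. Pang (2016). "Some LCPs solvable in strongly polynomial time with Lemke's algorithm." *Mathematical Programming* 160, 477–493.

Bramoullé, Y. and R. Kranton (2007). "Public goods in networks." *Journal of Economic Theory* 135, 478–494.

Bramoullé, Y., R. Kranton and M. D'Amours (2014). "Strategic interaction and networks." *American Economic Review* 104, 898–930.

Deligkas, A., J. Fearnley, A. Hollender and T. Melissourgos (2022). "Pure-Circuit: Strong inapproximability for PPAD." *Proceedings of FOCS 2022*. arXiv:2209.15149.

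Garivaltis, A. (2021). "Grade inflation and stunted effort in a curved economics course." arXiv:2108.03709.

Glicksberg, I. L. (1952). "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points." *Proceedings of the American Mathematical Society* 3, 170–174.

Lovász, L. (1973). "Coverings and colorings of hypergraphs." *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Love, D. A. and M. J. Kotchen (2010). "Grades, course evaluations, and academic incentives." *Eastern Economic Journal* 36, 151–163.

Milgrom, P. and J. Roberts (1990). "Rationalizability, learning, and equilibrium in games with strategic complementarities." *Econometrica* 58, 1255–1277.

Pang, J.-S. and R. Chandrasekaran (1985). "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm." *Mathematical Programming Study* 25, 13–27.

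Papadimitriou, C. and B. Peng (2021). "Public goods games in directed networks." *Proceedings of EC 2021*. arXiv:2106.00718.

Tarski, A. (1955). "A lattice-theoretical fixpoint theorem and its applications." *Pacific Journal of Mathematics* 5, 285–309.

Vives, X. (1990). "Nash equilibrium with strategic complementarities." *Journal of Mathematical Economics* 19, 305–321.
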